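# The Sample Cost of Choosing a Dependence Threshold in Monotone Factor Models with Correlated Gaussian Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a valid threshold, dependence thresholding recovers a latent factor structure from $O(\gamma^{-2}\log p)$ observations, where $p$ is the number of observed variables and $\gamma$ is the separation margin of Kendall's coefficient. We show that no bound polynomial in $1/\gamma$ survives when the threshold must be learned. Our models have Gaussian factors with at least two children each, one parent per observed variable, nondecreasing links of at most linear growth, and standard Gaussian errors. For every factor correlation $\phi\in(0,1)$, we construct thresholdable one- and two-factor models that no method can distinguish with fewer than $\exp(\gamma^{-a(\phi)+o(1)})$ observations as $\gamma\to0$, where
$$a(\phi)=\frac{\arccos(1-\phi^2)}{2\pi-\arccos(1-\phi^2)}.$$
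The construction shows that monotone functions of two weakly correlated Gaussian factors can have all the same mixed moments as monotone functions of one factor. We also give a threshold selection rule. For factor correlations at most $\phi$ in magnitude, it attains the exponent $a(\phi)$ when all factors but one have saturating (sigmoid-type) links, so the exponent is exact for that class. Without saturation it attains an explicit exponent $b(\phi)<1$.

## 1 Introduction

Deciding how many latent variables lie behind a set of measurements is one of the oldest problems in factor analysis. One recent approach connects strongly dependent observed variables and reads the factors off the cliques of the resulting graph. Kim and Zhou (2023) developed it for linear Gaussian models. Kim and Zhou (2026) extended it to nonlinear models with dependent factors, as the Dependence Thresholding (DT) algorithm. With Kendall's coefficient and separation margin $\gamma$, their error bound is $p^2\exp(-n\gamma^2/8)$ at a threshold in the middle of the correct gap. That threshold is unknown in practice, and DT leaves it to a final model selection step for which no rate is given.

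Several lines of work bear on this step. Holland and Rosenbaum (1986) derived observable inequalities for monotone one-factor models, and Ellis and Sijtsma (2023) developed tests based on such inequalities. Farnè (2026) obtains detection limits for an additional factor in covariance models. For binary responses with an unrestricted latent distribution, Cui and Xu (2026) show that a weak factor can be absorbed exactly by changing that distribution. In weak-signal problems, the sample complexity is governed by the first order at which moments differ (Bandeira et al., 2020; Balanov et al., 2026), and is polynomial when that order is finite. Exponential costs are familiar in Gaussian deconvolution, where they arise from resolving fine detail (Genovese et al., 2012; Rigollet and Weed, 2019). These results leave open the cost of separating Gaussian factors that are far from collinear.

We study this question in the additive, single-parent setting used in the first simulation of Kim and Zhou (2026):
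$$X_i=g_i(Z_{\mathrm{pa}(i)})+\varepsilon_i,\qquad i=1,\dots,p. \tag{1.1}$$
Here $Z\sim N_d(0,\Phi)$ has unit variances, $\varepsilon\sim N_p(0,I)$ is independent of $Z$, and the links $g_i$ are unknown and nondecreasing. If the factors are independent, a threshold just above the sampling error works, and the rate $\gamma^{-2}\log p$ is attained without an oracle. We show that any fixed positive correlation, however small, changes the rate to a stretched exponential.

The paper makes three contributions:

1. For every $\phi\in(0,1)$, a monotone two-factor signal with factor correlation $\phi$ whose mixed moments all equal those of a monotone one-factor signal.
2. A lower bound of $\exp(\gamma^{-a(\phi)+o(1)})$ observations for any estimator of $d$, over models that satisfy both thresholdability and the unique child condition.
3. A threshold selection rule for links of at most linear growth and factors with at least two children. It matches the exponent $a(\phi)$ when all factors but one have saturating links, and has exponent $b(\phi)<1$ otherwise.

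Section 2 defines the model classes. Section 3 gives the moment construction, and Section 4 derives the lower bound. Section 5 presents the selection rule and its guarantee, and Section 6 discusses what remains open. Proofs are collected in the appendix.

## 2 Preliminaries

Let $A_0=\{(i,\mathrm{pa}(i))\}$ be the latent structure, considered up to relabeling of the factors. Let $E_0$ be the set of pairs of observed variables that share a parent. Write $\rho_{ij}$ for Kendall's coefficient of $(X_i,X_j)$ and $r_{ij}$ for its sample version, and put $\hat E(\tau)=\{(i,j):|r_{ij}|>\tau\}$. Following Kim and Zhou (2026), the *separation margin* is
$$\frac12\Big[\min_{(i,j)\in E_0}|\rho_{ij}|-\max_{(i,j)\notin E_0}|\rho_{ij}|\Big],$$
and a model is *thresholdable* if its margin is positive. An empty maximum is taken to be zero.

**Definition 1 (Model Class).** The class $\mathcal M(\phi,\gamma)$ consists of the models (1.1) in which

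- $|\Phi_{jk}|\le\phi$ for $j\ne k$;
- each link is nondecreasing, with $|g_i(z)|\le3(1+|z|)$;
- each factor has at least two children;
- the separation margin is at least $\gamma$.

Every child has a single parent, so these models satisfy the unique child condition. Throughout, $L=\log(1/\gamma)$.

**Definition 2 (Saturating Link).** A bounded link $g$ is *saturating* if
$$g(L)-g(-L)\ge(1-1/L)(\sup g-\inf g).$$
The class $\mathcal M_1(\phi,\gamma)$ consists of the models in $\mathcal M(\phi,\gamma)$ in which at most one factor has a child with a non-saturating link.

For small $\gamma$, all positive multiples of the logistic function, $\tanh$, $\operatorname{erf}$, $\arctan$ and $z/(1+|z|)$ are saturating.

Let $(Z',X')$ be an independent copy of $(Z,X)$, and define the signal differences
$$D_i=g_i(Z_{\mathrm{pa}(i)})-g_i(Z'_{\mathrm{pa}(i)}).$$
Given the factors, the differences $X_i-X_i'$ are independent $N(D_i,2)$ variables. Hence
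$$\rho_{ij}=\mathbb E[\Psi(D_i)\Psi(D_j)],\qquad \Psi(x)=\operatorname{erf}(x/2). \tag{2.1}$$
We call $X_i$ *active* if $\mathbb P(|D_i|\ge\sqrt\gamma)\ge\gamma$.

**Lemma 1 (Active Children).** In any model in $\mathcal M(\phi,\gamma)$, every factor has an active child.

Our bounds involve two exponents:
$$a(\phi)=\frac{\arccos(1-\phi^2)}{2\pi-\arccos(1-\phi^2)},\qquad
b(\phi)=\frac{\arccos\frac{1-\phi}{1+\phi}}{\pi-\arccos\frac{1-\phi}{1+\phi}}. \tag{2.2}$$
For $\phi\in(0,1)$ they satisfy $0<a(\phi)<b(\phi)<1$, and both tend to zero with $\phi$.

| $\phi$ | 0.25 | 0.50 | 0.75 |
|---|---|---|---|
| $a(\phi)$ | 0.060 | 0.130 | 0.216 |
| $b(\phi)$ | 0.419 | 0.644 | 0.833 |

## 3 Moment Equivalence of One and Two Factors

Two children of the same factor have *comonotone* signals, meaning that $D_iD_j\ge0$ almost surely. Nonconstant signals of distinct Gaussian factors violate this inequality with positive probability. Our first result shows that the violation can be invisible to every moment.

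**Proposition 1 (Moment Equivalence).** Let $(Z_1,Z_2)$ be standard bivariate Gaussian with correlation $\phi\in(0,1)$, and let $\beta\in(0,1/2)$ satisfy $\cos\pi\beta>1-\phi^2$. Put
$$f(z)=\operatorname{sgn}(z)\,(z^2-t^2)_+^{1/\beta}.$$
For all sufficiently large $t$, there is an odd nondecreasing function $h$, with $|h(z)|\le(2+|z|)^{2/\beta}$, such that for $W\sim N(0,1)$,
$$\mathbb E\big[\operatorname{sgn}(Z_1)^k f(Z_2)^l\big]=\mathbb E\big[\operatorname{sgn}(W)^k h(W)^l\big]\qquad\text{for all integers }k,l\ge0.$$

The idea is to condition on $Z_1>0$. The variable $f(Z_2)$ then has a right tail of logarithmic order $-y^\beta/2$, and a lighter left tail of order $-y^\beta/(2(1-\phi^2))$. We move all the mass on the negative half-line to the positive half-line without changing any moment. The tool is the oscillating kernel behind the classical indeterminate moment problems, which go back to Stieltjes (1894).

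This operation multiplies the decay rate of the moved mass by $\cos\pi\beta$. The right tail can absorb the result, and remain nonnegative, when $\cos\pi\beta>1-\phi^2$. The same constant appears in the $\cos\pi\rho$ theorem for entire functions (Boas, 1954, Chapter 3).

## 4 Statistical Limits of Threshold Selection

We now rescale the signals of Proposition 1 to have variance of order $\gamma$. Both resulting models have a Kendall matrix with two blocks, separated by a gap of order $\gamma$. Both also have a gap of order $\gamma$ between zero and the smallest entry. The first gap contains the correct threshold for the two-factor model, and the second contains the correct threshold for the one-factor model.

**Theorem 1 (Lower Bound).** Fix $\phi\in(0,1)$, $0<a<a(\phi)$ and an integer $m\ge2$. For all sufficiently small $\gamma$ and every $p\ge m+2$, there are two models in $\mathcal M_1(\phi,\gamma)$, with observed laws $P$ and $Q$, such that:

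1. $P$ has two factors with correlation $\phi$, having $p-m$ and $m$ children, and $Q$ has one factor;
2. all links are bounded, analytic and strictly increasing;
3. $\mathrm{TV}(P,Q)\le\exp(-2\gamma^{-a})$.

Consequently, every estimator $\hat d$ based on $n\le\exp(\gamma^{-a})$ independent observations satisfies
$$P^n(\hat d\ne2)+Q^n(\hat d\ne1)\ge1-\exp(-\gamma^{-a}).$$

The theorem is compatible with the guarantee of Kim and Zhou (2026). After $O(\gamma^{-2}\log p)$ observations, both structures appear among the thresholded graphs with high probability. The difficulty lies in choosing between them. No validation loss, information criterion or alternative dependence measure avoids it, even if both candidate models are fully specified.

**Remark 1.** The bound does not depend on the number of children of the first factor. Nor does it rely on the convention for an empty maximum: one may append to both models an independent factor with two children, using the links of the first block.

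## 5 A Threshold Selection Algorithm

### 5.1 A Pairwise Certificate for Distinct Parents

For a pair $(i,j)$, put $U=D_iD_j$ and $w=\exp\{-(D_i^2+D_j^2)/8\}$. Define the Hankel matrix
$$M_K^{ij}=\big(\mathbb E[U^{k+l+1}w]\big)_{k,l=0}^K.$$
This is the matrix in Stieltjes' criterion for a measure to be supported on $[0,\infty)$. A negative eigenvalue certifies that $X_i$ and $X_j$ have different parents. The next lemma bounds the degree needed to find one.

**Lemma 2 (Spectral Separation).** If $X_i$ and $X_j$ share a parent, then $M_K^{ij}\succeq0$ for every $K$.

Now let $X_i$ and $X_j$ be active children of different factors in a model in $\mathcal M(\phi,\gamma)$, with $\phi\in(0,1)$. Suppose that either

(i) $\eta>b(\phi)$, or

(ii) $\eta>a(\phi)$ and $g_i$ is saturating.

Then, for $\gamma\le\gamma_0(\phi,\eta)$ and every $K\ge\gamma^{-\eta}$,
$$\lambda_{\min}(M_K^{ij})\le-\exp(-\gamma^{-\eta}).$$

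### 5.2 Estimation and Model Selection

The entries of $M^{ij}_K$ have bounded unbiased estimators, obtained by the device of adding imaginary noise (see Stefanski, 1989). With $\xi\sim N(0,1)$, let
$$G_k(x)=x^ke^{-x^2/8},\qquad \tilde G_k(x)=\mathbb E\,G_k(x+\mathrm i\sqrt2\,\xi).$$
Then $\tilde G_k(X_i-X_i')\,\tilde G_k(X_j-X_j')$ has mean $\mathbb E[U^kw]$. We form $\hat M_K^{ij}$ by averaging these products over $\lfloor n/2\rfloor$ disjoint pairs of observations.

> **Algorithm 1: Dependence Thresholding with Hankel Selection**
>
> **Inputs:** $n$ observations and an error level $\alpha\in(0,1)$.
> **Output:** A structure estimate $\hat A$.
>
> 1. Set $N=\lfloor n/2\rfloor/\log(p/\alpha)$. Let $K$ be the largest positive integer with $(6K+3)^{2K+3}\le N^{1/4}$, or $K=1$ if there is none.
> 2. Flag each pair $(i,j)$ with $\lambda_{\min}(\hat M_K^{ij})<-N^{-1/4}$.
> 3. Find the smallest $\tau\ge0$ for which $\hat E(\tau)$ is a disjoint union of cliques and contains no flagged pair.
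> 4. Return these cliques as the child sets of $\hat A$.

The algorithm uses no knowledge of $d$, $\gamma$, $\phi$ or the links. It does use the fact that the errors are standard Gaussian.

**Theorem 2 (Recovery without an Oracle Threshold).** Fix $\phi\in(0,1)$. Suppose that either the model lies in $\mathcal M(\phi,\gamma)$ and $a>b(\phi)$, or it lies in $\mathcal M_1(\phi,\gamma)$ and $a>a(\phi)$. If $\gamma\le\gamma_0(\phi,a)$, $p\ge4$ and
$$n\ge\exp(\gamma^{-a})\log(p/\alpha),$$
then Algorithm 1 satisfies $\mathbb P(\hat A=A_0)\ge1-\alpha$.

Theorems 1 and 2 together give the following.

**Corollary 1 (Exact Exponent).** Fix $\phi\in(0,1)$ and $p\ge4$. Let $n^*(\gamma)$ be the least sample size at which some estimator recovers $A_0$ with probability at least $2/3$ throughout $\mathcal M_1(\phi,\gamma)$. Then
$$\lim_{\gamma\to0}\frac{\log\log n^*(\gamma)}{\log(1/\gamma)}=a(\phi).$$
For the larger class $\mathcal M(\phi,\gamma)$, all limit points of this ratio lie in $[a(\phi),b(\phi)]$. Both statements also hold when only $d$ is to be recovered.

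## 6 Discussion

Thresholdability and unique children make it cheap to produce a short list containing the true structure. Once the factors are correlated and the links are unknown, selecting from that list can require a stretched exponential number of observations. A polynomial guarantee for the full DT algorithm therefore needs further assumptions. Monotonicity, Gaussian factors and a small fixed bound on their correlations are not enough.

Three limitations should be noted. First, the exponent is determined only for $\mathcal M_1$. We expect $a(\phi)$ to be correct for $\mathcal M$ as well, but have not proved this. Second, the upper bounds assume known error variances and one parent per variable, whereas the lower bound carries over to any larger class. Third, the results are asymptotic in $\gamma$. The hard example has weak signals and one very steep link, and we have not optimized its constants, so it does not predict performance at moderate margins.

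## Appendix A: Proofs

We write $\mathsf n$ and $\mathsf N$ for the standard normal density and distribution function. Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters of the statement being proved, but never on $\gamma$ or $p$.

### A.1 Proof of Lemma 1

Two children $X_i,X_j$ of the same factor have $|\rho_{ij}|\ge2\gamma$. By (2.1) and Cauchy–Schwarz, one of them, say $X_i$, has $\mathbb E\Psi(D_i)^2\ge2\gamma$. Since $|\Psi(x)|\le\min(1,|x|)$,
$$2\gamma\le\gamma+\mathbb P(|D_i|\ge\sqrt\gamma).\qquad\blacksquare$$

### A.2 Proof of Proposition 1

Put $\kappa=\phi/\sqrt{1-\phi^2}$ and $\omega=1/(2\cos\pi\beta)$. The hypothesis on $\beta$ says that
$$\delta:=\frac{1+\kappa^2}{2}-\omega>0.$$

*Step 1: a reproducing formula.* For a polynomial $q$, the function $q(\zeta)\exp\{-\omega(-\zeta)^\beta\}$, with the principal branch, is analytic on $\mathbb C\setminus[0,\infty)$. Its modulus is at most $|q(\zeta)|e^{-|\zeta|^\beta/2}$. Its boundary values at $y\pm\mathrm i0$ are
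$$q(y)\exp\{-y^\beta/2\pm\mathrm i\,\omega y^\beta\sin\pi\beta\}.$$
Cauchy's formula on a keyhole contour therefore gives, for $u>0$,
$$q(-u)=\frac{e^{\omega u^\beta}}{\pi}\int_0^\infty q(y)\,\frac{e^{-y^\beta/2}\sin(\omega y^\beta\sin\pi\beta)}{y+u}\,dy. \tag{A.1}$$

*Step 2: the two tails.* Let $\mu(dy)=\mathbb P(Z_1>0,\ f(Z_2)\in dy)$, a measure of mass $1/2$. We have $\mathbb P(Z_1>0\mid Z_2=z)=\mathsf N(\kappa z)$. Substituting $z=(t^2+y^\beta)^{1/2}$ shows that on $(0,\infty)$ the measure $\mu$ has a density
$$\mu(y)\ge\frac{\beta\,\mathsf n(t)}{4}\,\frac{y^{\beta-1}e^{-y^\beta/2}}{\sqrt{t^2+y^\beta}}. \tag{A.2}$$
Let $\mu_-$ be the reflection onto $(0,\infty)$ of the restriction of $\mu$ to $(-\infty,0)$. Using $\mathsf N(-x)\le e^{-x^2/2}$ for $x\ge0$,
$$\begin{aligned}
J:=\int e^{\omega u^\beta}\mu_-(du)&=\int_t^\infty e^{\omega(z^2-t^2)}\mathsf n(z)\mathsf N(-\kappa z)\,dz\\
&\le\mathsf n(t)e^{-\kappa^2t^2/2}\int_t^\infty e^{-\delta(z^2-t^2)}dz\le C\,\mathsf n(t)e^{-\kappa^2t^2/2},
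\end{aligned}$$
where $C$ does not depend on $t$.

*Step 3: moving the negative part.* For $y>0$, define
$$\chi(y)=\frac1\pi e^{-y^\beta/2}\sin(\omega y^\beta\sin\pi\beta)\int\frac{e^{\omega u^\beta}}{y+u}\,\mu_-(du).$$
Then $|\chi(y)|\le Je^{-y^\beta/2}\min(1,\omega y^\beta)/y$. This bound justifies Fubini's theorem in (A.1), so for every polynomial $q$,
$$\int_0^\infty q(y)\chi(y)\,dy=\int q(-u)\,\mu_-(du).$$
Writing $v=y^\beta$ and using (A.2),
$$\frac{|\chi(y)|}{\mu(y)}\le Ce^{-\kappa^2t^2/2}\,\frac{\min(1,\omega v)\sqrt{t^2+v}}{v}\le C(1+t)e^{-\kappa^2t^2/2}.$$
Take $t$ large enough that the last expression is at most one. Then
$$\nu=\mu|_{[0,\infty)}+\chi(y)\,dy$$
is a measure on $[0,\infty)$ with $0\le\nu\le2\mu$. It has the same moments as $\mu$, including its mass $1/2$.

*Step 4: the one-factor link.* For $z>0$, let
$$h(z)=\inf\{y\ge0:\nu((y,\infty))\le\mathsf N(-z)\},$$
and extend $h$ to an odd function. It is nondecreasing, and $\mathbb P(W>0,\ h(W)\in dy)=\nu(dy)$. Thus $f(Z_2)$ on $\{Z_1>0\}$ has the same moments as $h(W)$ on $\{W>0\}$. By symmetry the same holds on the complementary events, which proves the moment identity.

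Finally, for $z>0$,
$$\nu\big((f(z+2),\infty)\big)\le2\mathsf N(-z-2)\le2e^{-2}\mathsf N(-z)\le\mathsf N(-z).$$
Hence $h(z)\le f(z+2)\le(2+z)^{2/\beta}$. $\blacksquare$

### A.3 Proof of Theorem 1

By (2.2), we can choose $\beta\in(0,1/2)$ with $\cos\pi\beta>1-\phi^2$ and $a':=\beta/(2-\beta)>a$. Fix $f$ and $h$ from Proposition 1. Let $\sigma^2=\mathbb Ef(Z_2)^2$, and let $r_0$ be the correlation of $\operatorname{sgn}(Z_1)$ and $f(Z_2)$. Then $r_0=\mathbb E|h(W)|/\sigma>0$. Also $r_0<1$, since $f(Z_2)$ takes more than two values.

For $s>0$, define two preliminary models by their signals:

| | first $p-m$ variables | last $m$ variables |
|---|---|---|
| $P_0$ | $\sqrt s\,\operatorname{sgn}(Z_1)$ | $\sqrt s\,f(Z_2)/\sigma$ |
| $Q_0$ | $\sqrt s\,\operatorname{sgn}(W)$ | $\sqrt s\,h(W)/\sigma$ |

*Step 1: margins.* We have $|\Psi(x)|\le|x|$ and $|\Psi(x)-x/\sqrt\pi|\le C|x|^3$. By (2.1), in both models,
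$$\rho_{ij}=\begin{cases}2s/\pi+O(s^2)&\text{within a block},\\ 2sr_0/\pi+O(s^2)&\text{between the blocks}.\end{cases}$$
The margin of $P_0$ is thus $s(1-r_0)/\pi+O(s^2)$, and that of $Q_0$ is $sr_0/\pi+O(s^2)$. Set $s=3\pi\gamma/\min(r_0,1-r_0)$. Both margins then exceed $2\gamma$ for small $\gamma$.

*Step 2: total variation.* We use a standard moment comparison (cf. Wu and Yang, 2020). Condition on the sign in the first block, which is uniform in both models. Given the sign, the first block is independent of the second and has the same law in both models.

In the second block, only the normalized sum carries signal. It equals $\sqrt{ms}\,Y/\sigma$ plus standard normal noise, where $Y=f(Z_2)$ or $Y=h(W)$. All conditional moments of $Y$ agree in the two models.

The Hermite representation of $\mathsf n^{(k)}$ gives $\|\mathsf n^{(k)}\|_1\le\sqrt{k!}$. By Taylor's theorem,
$$\Big\|\mathsf n(\cdot-y)-\sum_{l<k}\frac{(-y)^l}{l!}\mathsf n^{(l)}\Big\|_1\le\frac{|y|^k}{\sqrt{k!}}.$$
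For even $k$, both models have $\mathbb EY^k\le\mathbb E|Z_2|^{2k/\beta}\le(2k/\beta)^{k/\beta}$. Therefore
$$\mathrm{TV}(P_0,Q_0)\le\frac{(ms/\sigma^2)^{k/2}\,\mathbb EY^k}{\sqrt{k!}}\le\big(C\gamma\,k^{1/a'}\big)^{k/2}.$$
Take the largest even $k$ with $C\gamma k^{1/a'}\le e^{-2}$. For small $\gamma$ this yields $\mathrm{TV}(P_0,Q_0)\le\exp(-c\gamma^{-a'})$.

*Step 3: regular links.* Define $z_0$ by $(\sqrt s/\sigma)(2+z_0)^{2/\beta-1}=1$, so that $z_0^2\ge c\gamma^{-a'}$. Clip the arguments of $f$ and $h$ to $[-z_0,z_0]$. All links are now bounded and at most $2+|z|$ in magnitude. Each law changes by at most $2\mathsf N(-z_0)\le\exp(-c\gamma^{-a'})$ in total variation.

Next, convolve every link with a Gaussian kernel of standard deviation $\epsilon\le1$. The resulting links are bounded, analytic, strictly increasing and at most $3+|z|$ in magnitude. Those of the first block are saturating. As $\epsilon\to0$ the links converge almost everywhere, so the observed laws converge in total variation by dominated convergence.

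Choose $\epsilon$ so that this last change is at most $\exp(-\gamma^{-a'})$, and call the resulting laws $P$ and $Q$. Kendall's coefficient changes by at most four times the change in total variation, so both margins remain at least $\gamma$. Since $a'>a$, we have $\mathrm{TV}(P,Q)\le\exp(-2\gamma^{-a})$ for small $\gamma$.

The testing bound follows from $\mathrm{TV}(P^n,Q^n)\le n\,\mathrm{TV}(P,Q)$. $\blacksquare$

### A.4 Proof of Lemma 2

If $q$ is the polynomial with coefficient vector $v$, then
$$v^\top M_K^{ij}v=\mathbb E[Uq(U)^2w]. \tag{A.3}$$
A shared parent gives $U\ge0$, which proves the first claim. For the second, call the parents $Z_1$ and $Z_2$, and let $\phi_0\in[-\phi,\phi]$ be their correlation. We take $\gamma$ sufficiently small throughout.

*Step 1: parameters.* In case (ii), let $R=\sup g_i-\inf g_i$. Activity, saturation and the growth bound give $\sqrt\gamma\le R\le12(1+L)$. Define

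| | $A_*$ | $\eta_0$ | $\lambda$ |
|---|---|---|---|
| case (i) | $(1+\phi)/(1-\phi)$ | $\beta/(1-\beta)$ | $L^{3/\beta}/\gamma$ |
| case (ii) | $1/(1-\phi^2)$ | $\beta/(2-\beta)$ | $L^{3/\beta}/(R\sqrt\gamma)$ |

By (2.2), we can choose $\beta\in(0,1/2)$ with $\cos\pi\beta<1/A_*$ and $\eta_0<\eta$. Fix $A_1,A_2,\theta$ with
$$A_*<A_1<A_2,\qquad\cos\pi\beta<\theta<1/A_2.$$
Note that $1\le\lambda\le\gamma^{-2}$. Put $T=\lambda U$ and $S=|T|^\beta$.

*Step 2: a test function.* Let $F(u)=\sum_{k\ge0}u^k/\Gamma(1+k/\beta)$ be the Mittag-Leffler function of order $\beta$. Its classical asymptotics for $0<\beta<1/2$ (Erdélyi et al., 1955, §18.1) give, for $u\ge0$,
$$ce^{u^\beta}\le F(u)\le Ce^{u^\beta},\qquad|F(-u)|\le Ce^{u^\beta\cos\pi\beta}.$$
For $T>0$ it follows that $TF(-T)^2\le Ce^{2\theta S}$. For $T\le0$ it follows that $TF(-T)^2\le-c(e^{2S}-e^2)$. Hence
$$\mathbb E[TF(-T)^2w]\le C\,\mathbb E[e^{2\theta S}w]-cI+C,\qquad I:=\mathbb E[e^{2S}w;\ T\le0]. \tag{A.4}$$

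We will find a variable $\Xi\ge e^{2\theta S}w$ such that
$$I\ge e^{-CL^2}(\mathbb E\Xi)^{A_2},\qquad\mathbb E\Xi\ge e^{2\theta L^3-CL^2}. \tag{A.5}$$
The first inequality is in the spirit of reverse hypercontractivity (Borell, 1982), but needs only Hölder's inequality. If $V$ is uniform on $(0,1)$ and $H\ge0$ is any random variable, then
$$\mathbb E[H^{A_2}V^{A_1-1}]\ge c\,(\mathbb EH)^{A_2}, \tag{A.6}$$
because $\mathbb EV^{-(A_1-1)/(A_2-1)}<\infty$.

*Step 3: proof of (A.5) in case (i).* Take $\Xi=e^{2\theta S}w$, so that $\Xi^{A_2}\le e^{2S}w$. Let $\xi_k=(Z_k-Z_k')/\sqrt2$. The pair $(\xi_1,\xi_2)$ is standard Gaussian with correlation $\phi_0$, and is independent of the sums $Z_k+Z_k'$. The variable
$$V=\exp\Big\{-\frac{\xi_1^2-2\phi_0\xi_1\xi_2+\xi_2^2}{2(1-\phi_0^2)}\Big\}$$
is uniform on $(0,1)$.

Exchanging $Z_2$ and $Z_2'$ changes the signs of $\xi_2$ and $T$, and preserves $S$ and $w$. It multiplies the joint density by $\exp\{-2\phi_0\xi_1\xi_2/(1-\phi_0^2)\}$. On $\{T>0\}$ we have $\xi_1\xi_2>0$, and this factor is at least $V^{2\phi/(1-\phi)}\ge V^{A_1-1}$. This is immediate if $\phi_0\le0$, and otherwise follows from
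$$\xi_1^2-2\phi_0\xi_1\xi_2+\xi_2^2\ge2(1-\phi_0)\xi_1\xi_2.$$
By (A.6),
$$I\ge\mathbb E[\Xi^{A_2}V^{A_1-1};\ T>0]\ge c\,(\mathbb E[\Xi;\ T>0])^{A_2}.$$
Jensen's inequality gives $I\ge(\mathbb E[\Xi;\ T\le0])^{A_2}$. Together these prove the first part of (A.5).

By activity, each of the events
$$\{|D_i|\ge\sqrt\gamma,\ |Z_1|,|Z_1'|\le L\},\qquad\{|D_j|\ge\sqrt\gamma,\ |Z_2|,|Z_2'|\le L\}$$
has probability at least $\gamma/2$. On $[-L,L]^4$, the joint density of the four factors is at least $e^{-CL^2}$ times the product of their marginals. The intersection of the two events therefore has probability at least $e^{-CL^2}$. On it, $S\ge L^3$, and the growth bound gives $w\ge e^{-CL^2}$. This proves the second part.

*Step 4: proof of (A.5) in case (ii).* Let $\bar S=(\lambda R|D_j|)^\beta\ge S$, and take $\Xi=\exp(2\theta\bar S-D_j^2/8)$. The second event displayed in Step 3 has probability at least $\gamma/2$, and on it $\bar S\ge L^3$ and $|D_j|\le CL$. This gives the second part of (A.5).

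Let $\mathcal E$ be the event that $Z_1\le-L$ and $Z_1'\ge L$ when $D_j\ge0$, and that $Z_1\ge L$ and $Z_1'\le-L$ when $D_j<0$. On $\mathcal E$ we have $T\le0$, and saturation gives
$$S\ge(1-1/L)\bar S\ge\theta A_2\bar S.$$
Since $|D_i|\le R\le CL$, it follows that $e^{2S}w\ge e^{-CL^2}\Xi^{A_2}$ on $\mathcal E$.

Given $Z_2=z$, each of the events $\{Z_1\le-L\}$ and $\{Z_1\ge L\}$ has probability at least
$$\mathsf N\Big(-\frac{L+\phi|z|}{\sqrt{1-\phi^2}}\Big)\ge\exp\{-CL^2-(A_1-1)z^2/2\}.$$
Here we used the strict inequality $A_1-1>\phi^2/(1-\phi^2)$. Thus
$$\mathbb P(\mathcal E\mid Z_2,Z_2')\ge e^{-CL^2}V^{A_1-1},\qquad V=e^{-(Z_2^2+Z_2'^2)/2}.$$
This $V$ is uniform, and $\Xi$ is a function of $(Z_2,Z_2')$. The first part of (A.5) now follows from (A.6).

*Step 5: truncation.* Since $A_2>1$, (A.4) and (A.5) imply $\mathbb E[TF(-T)^2w]\le-2$.

Choose $\eta_1\in(\eta_0,\eta)$, and let $F_k$ be the Taylor polynomial of $F$ of degree $k=\lceil\gamma^{-\eta_1}\rceil$. The coefficients of $F$ are positive, so
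$$|F(-T)-F_k(-T)|\le2^{-k}F(2|T|)\le C2^{-k}e^{2S}.$$
Each of $|T|$, $|F(-T)|$ and $|F_k(-T)|$ is at most $Ce^S$. Replacing $F$ by $F_k$ therefore changes $TF(-T)^2w$ by at most $C2^{-k}e^{4S}w$.

Write $x=D_i^2+D_j^2$. Then $S\le L^3(x/\gamma)^\beta$ in case (i), and $S\le L^3(x/\gamma)^{\beta/2}$ in case (ii). Maximizing over $x$ gives, in both cases,
$$4S-x/8\le CL^6\gamma^{-\eta_0}=o(k).$$
Hence $\mathbb E[TF_k(-T)^2w]\le-1$.

Apply (A.3) with $q(u)=F_k(-\lambda u)$, whose coefficient vector has squared norm at most $(k+1)\lambda^{2k}$. For every $K\ge k$,
$$\lambda_{\min}(M_K^{ij})\le-\frac1{(k+1)\lambda^{2k+1}}\le-\exp(-\gamma^{-\eta}).\qquad\blacksquare$$

### A.5 Proof of Theorem 2

*Step 1: the estimators.* We have $\sup_{r\ge0}r^ke^{-r^2/16}\le(3k)^{k/2}$. Hence, for real $x$ and $y$,
$$|G_k(x+\mathrm iy)|\le(3k)^{k/2}e^{3y^2/16}.$$
Since $\mathbb Ee^{3\xi^2/8}=2$, this gives $|\tilde G_k|\le2(3k)^{k/2}$. The function $\tilde G_k$ is real by symmetry.

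For an independent standard normal $\xi'$, the variable $\xi'+\mathrm i\xi$ is rotation invariant. The mean value property of the entire function $G_k$ therefore gives
$$\mathbb E\tilde G_k(x+\sqrt2\,\xi')=\mathbb EG_k\big(x+\sqrt2(\xi'+\mathrm i\xi)\big)=G_k(x).$$
The errors of different variables are independent. So the entries of $\hat M_K^{ij}$ are unbiased, and each is an average of independent terms bounded by $4(6K+3)^{2K+1}$.

*Step 2: concentration.* Choose $\eta<a$ exceeding the relevant exponent, $b(\phi)$ or $a(\phi)$. We have $N\ge\exp(\gamma^{-a})/3$. For small $\gamma$, this implies
$$K\ge\gamma^{-\eta},\qquad 2N^{-1/4}<\exp(-\gamma^{-\eta}).$$

By Hoeffding's inequality and the definition of $K$, a given entry has error greater than $N^{-1/4}/(K+1)$ with probability at most
$$2\exp\Big\{-\frac{(6K+3)^4}{32(K+1)^2}\log\frac p\alpha\Big\}\le2(\alpha/p)^{12(K+1)^2}.$$
Each matrix has $2K+1$ distinct entries. A union bound shows that, with probability at least $1-\alpha/2$,
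$$\max_{i\ne j}\|\hat M_K^{ij}-M_K^{ij}\|_{\mathrm{op}}\le N^{-1/4}.$$

Hoeffding's inequality for $U$-statistics gives $\mathbb P(|r_{ij}-\rho_{ij}|\ge\gamma)\le2e^{-n\gamma^2/8}$ (Kim and Zhou, 2026, Example 1). So, also with probability at least $1-\alpha/2$, there is a threshold $\tau_0$ with $\hat E(\tau_0)=E_0$. Assume that both events occur.

*Step 3: selection.* By Lemma 2, no pair in $E_0$ is flagged, so $\tau_0$ is admissible in step 3 of the algorithm. By Lemmas 1 and 2, any two distinct factors have a flagged pair of active children. In the class $\mathcal M_1$, one of these two children has a saturating link, as case (ii) requires.

Any smaller threshold gives a graph containing $E_0$. If this graph is a disjoint union of cliques and differs from $E_0$, one of its cliques contains all the children of two distinct factors. It then contains a flagged pair and is inadmissible. The algorithm therefore selects $E_0$, whose maximal cliques are the true child sets. $\blacksquare$
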